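# A sharp threshold for the kurtosis operator of a mixture of gaussian processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This work starts from a paper by Peña, Prieto and Rendón [20], who relate an eigenfunction of a kurtosis operator to Fisher's discriminant function, and observe that its sample version deteriorates as the basis grows. We determine this deterioration exactly.

Consider $n$ curves from a mixture of a fixed number of gaussian processes with a common covariance, represented in a nonrandom basis of size $m$, with $n^\varepsilon\le m\le n^{1-\varepsilon}$. The separations are arbitrary if all group proportions exceed $m^{-1/2+\varepsilon}$. Let $\theta$ be the excess of a population kurtosis eigenvalue over its gaussian value. We prove that the extreme sample eigenfunctions recover the corresponding discriminant variable with squared correlation
$$\Big(1-\frac{2m^2}{n\theta^2}\Big)_++o_P(1).$$
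In the critical range, with $n=O(m^2)$, no nondegenerate pair of smoothly weighted scatter matrices has a lower threshold, and neither does any fixed polynomial in finitely many of them. When $n\asymp m^2$, the Tyler and Cauchy M-estimators centered at the sample mean are equivalent to the kurtosis matrix. For two groups we obtain the proportion at which outliers become masked, the rate of near-perfect separation, and a rule for choosing the basis without labels.

## 1 Introduction

Principal components may fail to reveal groups in a dataset, because the directions that separate the groups need not have large variance. Fourth moments offer an affine invariant alternative. Peña and Prieto (2001) [19] use the projections with extreme kurtosis. Peña et al. (2010) [21] use the extreme eigenvectors of the kurtosis matrix of Cardoso (1989) [7] and Móri et al. (1993) [18], a method also known as FOBI. It is the basic example of the invariant coordinate selection of Tyler et al. (2009) [25], in which one scatter matrix is diagonalized relative to another.

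Peña, Prieto and Rendón (2014) [20] carry this method over to functional data. Their theory concerns the population operator. Their experiments show that the sample results worsen with the size of the basis and depend on its choice, and they leave both effects for further analysis. They also point to the masking of groups of outliers as a motivation. A related question is whether another pair of scatter matrices would perform better; Alfons et al. (2024) [1] study it by simulation.

Functional versions of the method have since been developed by Virta et al. (2020) [27] and by Vidal et al. (2025) [26], who connect it with the near-perfect classification of Delaigle and Hall (2012) [11]. For fixed dimension, limit distributions of kurtosis methods are given by Miettinen et al. (2015) [16] and Radojičić et al. (2021) [22].

For growing dimension $m$, the closest results are those of Hopkins et al. (2016) [13] and Mao and Wein (2021) [15] on planted vectors, and of Davis et al. (2021) [10] on two equally likely normal groups. For well-separated balanced groups, a fourth-moment spectral method is shown to succeed when $n$ exceeds $m^2$ times a power of a logarithm. These bounds do not locate a threshold or give the accuracy near it.

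Exact thresholds of the type found by Baik et al. (2005) [3] are known for partial traces in tensor PCA (Feldman and Donoho (2023) [12]) and in single-index regression with a known gaussian design (Damian et al. (2024) [9]). We share with those papers the idea of a comparison with a spiked Wigner matrix. The optimization of weights in spectral methods appears in Mondelli and Montanari (2019) [17].

In this paper we study gaussian process mixtures with a common covariance, under Conditions C1 and C2 below. Put $\tau=\sqrt2\,m/\sqrt n$.

- Theorem 1 gives the limits of the eigenvalues of the sample kurtosis operator and the accuracy of its eigenfunctions. A discriminant variable is partly recovered exactly when its population eigenvalue differs from the gaussian value by more than $\tau$.
- Theorem 2 shows that, in the critical range C3, this threshold is optimal among spectral methods built from finitely many smoothly weighted scatter matrices.
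- Theorem 3 shows that, for $n\asymp m^2$, the standard robust M-estimators reproduce the kurtosis matrix. Zhang et al. (2016) [28] proved that Tyler's estimator is close to the sample covariance. We identify their difference, which is what invariant coordinate selection uses.

The main technical obstacle is that the data are standardized with their own covariance matrix. This changes each weight by an amount as large as the whole noise to be measured, and it makes the observations dependent. We show that these changes cancel throughout the range $m\le n^{1-\varepsilon}$. That range is needed to treat small groups of outliers.

Section 2 describes the model and the operators. Section 3 contains the theorems and their proofs. Section 4 applies them to two groups, and Section 5 gives some conclusions.

## 2 Description of the operators

### 2.1 The kurtosis matrix of a mixture of gaussian processes

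Let $X$ follow a mixture of gaussian processes with a common covariance operator. Let $x\in\mathbb R^m$ contain its coefficients in a nonrandom basis. They may also be obtained by a fixed linear smoother from measurements with gaussian errors. Then $x$ is a mixture of normal vectors with a common covariance matrix, which we assume nonsingular.

The number of groups, and the dimension $q\ge1$ of the affine span of their coefficient means, are fixed. Everything else may depend on $n$. For some fixed $0<\varepsilon<1/2$ we require the following.

**C1.** $n^\varepsilon\le m\le n^{1-\varepsilon}$.

**C2.** The squared Mahalanobis distance from each group mean to $E[x]$, in the metric of $\operatorname{Var}(x)$, is at most $L=m^{1/2-\varepsilon}$.

For a group with proportion $\alpha$, this squared distance is at most $1/\alpha$. Thus C2 holds for every separation if all proportions are at least $1/L$. Squared distances of individual observations fluctuate on the scale $\sqrt m$, so C2 describes groups that these distances do not reveal.

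All our procedures are affine invariant. We may therefore assume that $E[x]=0$, $E[xx^T]=I$ and
$$x=(s,y),\qquad s\in\mathbb R^q,\qquad y\sim N(0,I_d),\qquad d=m-q,$$
with $s$ and $y$ independent. The entries of $s$ span Fisher's discriminant variables. By C2, $|s|^2\le2L+2|\zeta|^2$ for a standard normal vector $\zeta\in\mathbb R^q$.

The population kurtosis matrix is
$$E[|x|^2xx^T]=(m+2)I+\Theta,\qquad \Theta=E[|s|^2ss^T]-(q+2)I_q,$$
where $q\times q$ matrices are padded with zeros when necessary. We rotate $s$ so that $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_q)$, with $\theta_1\ge\dots\ge\theta_q$.

### 2.2 The sample kurtosis operator

Given independent observations $x_1,\dots,x_n$, the procedure has three steps.

1. *Standardization.* Compute $\bar x$, $S=\frac1n\sum_i(x_i-\bar x)(x_i-\bar x)^T$ and $z_i=S^{-1/2}(x_i-\bar x)$.
2. *Kurtosis matrix.* Form $\hat K=\frac1n\sum_i|z_i|^2z_iz_i^T$.
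3. *Projection.* To an eigenvector $u$ of $\hat K$, associate the score $u^TS^{-1/2}(x-\bar x)$.

The matrix in equation (2) of [20] equals $(1-1/n)^2\hat K$, as the Gram matrix of the basis cancels.

For a subspace $\mathcal U$, let $r_j^2(\mathcal U)$ be the squared multiple correlation between $s_j$ and the scores of the vectors in $\mathcal U$. It is computed for a new observation, given the sample. Equivalently, it is the squared length of the projection of the coordinate vector $e_j$ onto $S^{-1/2}\mathcal U$.

For any of the matrices considered below, $\mathcal U_k$ denotes the span of the eigenvectors for its $k$ largest and $k$ smallest eigenvalues. We always take $q\le k=o(m)$.

### 2.3 Weighted scatter operators

Let $t_i=(|z_i|^2-m)/\sqrt{2m}$ and $T=(|x|^2-m)/\sqrt{2m}$. For a weight function $f$, define
$$V_f=\frac1n\sum_if(t_i)z_iz_i^T,\qquad \hat M_f=\frac1n\sum_if(t_i)(z_iz_i^T-I),\qquad M_f=E[f(T)(xx^T-I)].$$
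The first two matrices differ by a multiple of $I$. The last two do not change if a constant is added to $f$. For $f(t)=t$ we have $\sqrt{2m}\,\hat M_f=\hat K-mI$.

A weight $f=f_n\in C^2(\mathbb R)$ is *admissible* if it converges pointwise to a function $f_\infty$ and
$$|f(t)|+|f'(t)|+|f''(t)|\le Ce^{C|t|},$$
with $C$ independent of $n$. It is enough to check this bound for $|t|\le2\log n$. Indeed, Lemma 2 and the moment bounds preceding it give $\max_i|t_i|\le\log n$ with probability tending to one, so $f$ can be cut off smoothly.

For example, let $v$ be $C^2$ near $1$, with $v(1)=1$. Then $v(|z_i|^2/m)=1+\sqrt{2/m}\,f(t_i)$, with $f$ admissible and $f_\infty(t)=v'(1)t$. This covers all powers of the Mahalanobis distance. Smooth trimming rules give nonlinear limits.

With $\xi\sim N(0,1)$, we write
$$\sigma_f^2=\operatorname{Var}f_\infty(\xi),\qquad b_f=E[\xi f_\infty(\xi)]=E[f_\infty'(\xi)].$$

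## 3 Theoretical properties for a growing basis

We assume C1 and C2 throughout this section, and put
$$\eta=\sqrt{m/n},\qquad\tau=\sqrt{2m}\,\eta,\qquad\omega=\eta+m^{-\varepsilon}.$$
Thus $\omega\le n^{-c}$ for some $c>0$ and large $n$.

Matrix errors are measured in the operator norm $\|\cdot\|$. We write $\langle A,B\rangle=\operatorname{tr}A^TB$, with norm $\|\cdot\|_F$, and $A^0$ for the traceless part of $A$. The notation $A\prec b$, or $A=O_\prec(b)$, means that $(E\|A\|^p)^{1/p}\le n^\delta b$ for all fixed $p\ge1$, $\delta>0$ and large $n$. Such bounds can be multiplied, and uniform bounds are preserved by maxima over $n$ indices.

We use two results on sums of independent, centered, symmetric $D\times D$ matrices $Y_i$.

**Moment inequality** ([8, Theorem A.1], with symmetrization). For $p\ge2$,
$$\Big(E\Big\|\sum Y_i\Big\|^p\Big)^{1/p}\le C_p\log(2D)\Big(\Big\|\sum E[Y_i^2]\Big\|^{1/2}+\big(E\max_i\|Y_i\|^p\big)^{1/p}\Big).\tag{1}$$

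**Universality of the spectrum** (Brailovskaya and van Handel [6]). Let $Y=\sum Y_i$, with $\|Y_i\|\le R$ almost surely. Let $G$ be an independent centered gaussian matrix whose entries have the same covariances as those of $Y$. Put $\sigma^2=\|E[Y^2]\|$ and $\sigma_*^2=\sup_{|u|=|v|=1}E|u^*Yv|^2$. For every deterministic symmetric $Z$ and $t\ge0$, with probability at least $1-De^{-t}$, the Hausdorff distance between the spectra of $Z+Y$ and $Z+G$ is at most
$$C\big(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big),\tag{2}$$
where $C$ is universal.

### 3.1 The effect of standardizing the data

To treat the mean and the covariance together, put
$$\tilde x=(1,x),\qquad Q=\tilde x\tilde x^T-I,\qquad P=yy^T-I_d,\qquad T_y=\frac{|y|^2-d}{\sqrt{2m}}.$$
A subscript $i$ denotes the value at the $i$-th observation. We have $|s|^2\prec L$, $|x|^2\prec m$ and $T-T_y\prec m^{-\varepsilon}$. Both $T$ and $T_y$ converge in law to $\xi$. For every fixed $c$, $E[e^{c|T|}]$ and $E[e^{c|T_y|}]$ are bounded for large $n$.

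For a deterministic symmetric $B$ with lower $d\times d$ block $B_y$, gaussian moment bounds give
$$\langle Q,B\rangle=\langle P,B_y\rangle+O_\prec(L\|B\|),\qquad\langle P,B_y\rangle\prec\|B_y\|_F\le\sqrt m\,\|B\|.\tag{3}$$

**Lemma 1.** *If $w=w(x)\prec1$, then $E[w\tilde x\tilde x^T]\prec1$ and, uniformly in $J\subset\{1,\dots,n\}$,*
$$\frac1n\sum_{i\in J}\big(w_iQ_i-E[wQ]\big)\prec\eta.$$

**Proof.** For a unit vector $u$, let $Z=(u^T\tilde x)^2$. Then $E[Z]=1$ and $\|Z\|_{L^2}\le n$ for large $n$. Hölder's inequality and interpolation give
$$E[|w|Z]\le\|w\|_{L^p}\|Z\|_{L^{p/(p-1)}}\le\|w\|_{L^p}\,n^{2/p}.\tag{4}$$
As $p\ge2$ is arbitrary, the first claim follows.

Since $Q^2\preceq|\tilde x|^2\tilde x\tilde x^T+I$, the first claim implies $E[w^2Q^2]\prec m$. Also $\max_i\|w_iQ_i\|\prec m$. Inequality (1) gives the bound $\sqrt{m/n}+m/n$. ∎

In particular, $\tilde S=\frac1n\sum_i\tilde x_i\tilde x_i^T$ satisfies $\tilde S-I\prec\eta$. Hence $\bar x\prec\eta$ and $S-I\prec\eta$. Bounds involving inverses are understood on the event
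$$\|\tilde S-I\|\le1/4,\qquad\max_i|\tilde x_i|^2\le n/4,$$
whose probability tends to one.

The next result compares the sample and population distances.

**Lemma 2.** *Uniformly in $i$,*
$$t_i=T_i-D_i+O_\prec(\eta\omega),\qquad D_i=\frac1{n\sqrt{2m}}\sum_{j\ne i}\langle P_i,P_j\rangle\prec\eta.$$

**Proof.** Let $A_i=\tilde S-\tilde x_i\tilde x_i^T/n$ and $a_i=\tilde x_i^TA_i^{-1}\tilde x_i$. Block inversion and the Sherman–Morrison formula give
$$1+|z_i|^2=\tilde x_i^T\tilde S^{-1}\tilde x_i=\frac{a_i}{1+a_i/n}.$$

The matrix $A_i$ is independent of $x_i$. On the event $\|A_i-I\|\le1/2$, which is also independent of $x_i$, we have
$$A_i^{-1}=I-\frac1n\sum_{j\ne i}Q_j+O_\prec(\eta^2).$$
Apply (3) conditionally to $a_i=\operatorname{tr}A_i^{-1}+\langle Q_i,A_i^{-1}\rangle$. This gives $D_i\prec\eta$ and
$$a_i=\operatorname{tr}A_i^{-1}+\sqrt{2m}\,(T_i-D_i)+O_\prec(L\eta+\sqrt m\,\eta^2).$$

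Put $a=\operatorname{tr}\tilde S^{-1}$. The Sherman–Morrison formula gives $\operatorname{tr}A_i^{-1}-a\prec\eta^2$, so $a_i-a\prec\sqrt m$. As $a$ and $a_i$ are nonnegative and $O_\prec(m)$,
$$\frac{a_i}{1+a_i/n}-\frac a{1+a/n}=\frac{a_i-a}{(1+a_i/n)(1+a/n)}=a_i-a+O_\prec(\sqrt m\,\eta^2).$$
Therefore $t_i=c+T_i-D_i+O_\prec(\eta\omega)$, where the random number $c$ does not depend on $i$.

We now average over $i$. The mean of the $t_i$ is exactly zero, and $\bar T\prec n^{-1/2}\le\eta\omega$. The mean $\bar D$ is a polynomial of degree four in gaussian variables. Its terms for different unordered pairs are orthogonal, and $E\langle P_1,P_2\rangle^2=2d(d+1)$. Thus $E[\bar D^2]=O(m/n^2)$, and hypercontractivity gives $\bar D\prec\eta^2$. It follows that $c\prec\eta\omega$. ∎

The corrections $D_i$ are of order $\eta$, and so is the sampling error of $\hat M_f$. A bound by absolute values is therefore not enough.

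**Lemma 3.** *Let $f$ be admissible and centered so that $E[f(T)]=0$. Then*
$$\hat M_f=\frac1n\sum_if(T_i)(x_ix_i^T-I)+o_P(\eta).$$

**Proof.** We first bound $U=\frac1n\sum_if'(T_i)D_iQ_i$. For $J\subset\{1,\dots,n\}$ put
$$B_J=\frac1n\sum_{j\notin J}P_j,\qquad U_J=\frac1{n\sqrt{2m}}\sum_{i\in J}f'(T_i)\langle P_i,B_J\rangle Q_i.$$
Then $U$ is four times the average of $U_J$ over all $J$. Moreover, $B_J\prec\eta$ and $\operatorname{tr}B_J\prec\eta$.

Condition on the observations outside $J$, and write $B=B_J$. By (3), the weight $f'(T)\langle P,B\rangle/(\sqrt m\|B\|)$ is $O_\prec(1)$, uniformly in $B$. Lemma 1 shows that $U_J$ differs from its conditional mean by $O_\prec(\eta^2)$.

Given $s$ and $|y|$, the direction of $y$ is uniform. Hence
$$E\big[f'(T)\langle P,B\rangle Q\big]=\frac{2E[f'(T)|y|^4]}{d(d+2)}\,(0\oplus B^0)+\frac{\operatorname{tr}B}{d}\,E\big[f'(T)(|y|^2-d)Q\big].$$
By Lemma 1, the right side is $O_\prec(\eta)$. The conditional mean of $U_J$ is therefore $O_\prec(\eta/\sqrt m)$. Minkowski's inequality gives $U\prec\eta\omega$.

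Next, we work on the event $\max_i|t_i-T_i|\le1$, whose probability tends to one. Lemma 2 and Taylor's formula give
$$f(t_i)=f(T_i)-f'(T_i)D_i+O_\prec(\eta\omega).$$
For any numbers $h_i$ we have $\|\frac1n\sum h_iQ_i\|\le(\|\tilde S\|+1)\max|h_i|$. Consequently
$$N:=\frac1n\sum_if(t_i)Q_i=\frac1n\sum_if(T_i)Q_i+O_\prec(\eta\omega),\qquad\bar f:=\frac1n\sum_if(t_i)\prec\eta.$$

The matrix $E[f(T)Q]$ is block diagonal. Its lower block is $E[f(T)(|y|^2/d-1)]I_d=O(m^{-1/2})$. In its upper block we may replace $f(T)$ by $f(T)-f(T_y)\prec m^{-\varepsilon}$, because $s$ and $y$ are independent. Lemma 1 then gives $N\prec\omega$.

Finally, $z_i=\Gamma\tilde x_i$, where $\Gamma=S^{-1/2}[-\bar x,\ I]=[0,\ I]+O_\prec(\eta)$ and $\Gamma\tilde S\Gamma^T=I$. Thus
$$\hat M_f=\Gamma\big(N-\bar f(\tilde S-I)\big)\Gamma^T,$$
which differs from the lower $m\times m$ block of $N$ by $O_\prec(\eta\omega)$. ∎

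### 3.2 The joint limit of the sampling errors

Let $\mathcal H$ be the real Hilbert space of centered square integrable functions of $\xi$. Consider the Fock space
$$\mathcal F=\mathbb R\Omega\oplus\mathcal H\oplus\mathcal H^{\otimes2}\oplus\cdots,$$
where $\Omega$ is a unit vector. Let $\mathsf l_f$ be left tensor multiplication by $f_\infty-E[f_\infty(\xi)]$, and put $\mathsf w_f=\mathsf l_f+\mathsf l_f^*$. These operators form a semicircular family.

A GOE matrix $H$ is a centered symmetric gaussian matrix with $\operatorname{Var}\langle H,A\rangle=2\|A\|_F^2/m$ for symmetric $A$. We use two classical facts [2]. First, $\|H\|\to2$. Second, normalized traces of products of independent GOE matrices converge in probability to the moments of free semicircular variables.

**Lemma 4.** *For admissible weights, put $W_f=(\hat M_f-M_f)/\eta$. Then $\|W_f\|\to2\sigma_f$ in probability. For fixed $l$ and any deterministic unit vectors $u,v$,*
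$$u^TW_{f_1}\cdots W_{f_l}v=(u^Tv)\,\langle\Omega,\mathsf w_{f_1}\cdots\mathsf w_{f_l}\Omega\rangle+o_P(1).\tag{5}$$
*The normalized trace of the product converges in probability to the same moment.*

**Proof.** Center the weights, and put $w_a=f_a(T)\mathbf 1\{|T|\le\delta\log n\}$ for a small fixed $\delta>0$. The excluded event has probability smaller than any power of $1/n$. By Lemma 3, we may replace $W_{f_a}$ with
$$Y_a=\frac1{\sqrt{nm}}\sum_i\big(w_{ai}(x_ix_i^T-I)-E[w_a(xx^T-I)]\big).$$
If $\delta$ is small enough, its summands have norm at most $n^{-\varepsilon/4}$.

*The gaussian model.* Let $(G_a)$ be jointly gaussian with the covariances of $(Y_a)$, and let $C_{ab}=\operatorname{Cov}(f_{a,\infty}(\xi),f_{b,\infty}(\xi))$. Split $w_a(xx^T-I)$ into the four pieces
$$w_asy^T,\qquad w_aP^0,\qquad w_a(ss^T-I),\qquad w_a(|y|^2/d-1)I_d.$$
Since the direction of $y$ is uniform, the first two pieces are centered. They are uncorrelated with each other and with the last two, for all pairs of weights. For symmetric $A$ and $B$,
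$$E[w_aw_b\,y_iy_j\,ss^T]=\delta_{ij}E[w_aw_b(|y|^2/d)ss^T]=\delta_{ij}\big(C_{ab}I_q+o(1)\big),$$
$$E[w_aw_b\langle P^0,A\rangle\langle P^0,B\rangle]=\frac{2E[w_aw_b|y|^4]}{d(d+2)}\langle A^0,B^0\rangle=2\big(C_{ab}+o(1)\big)\langle A^0,B^0\rangle.$$
The first limit follows from Lemma 1, because $w_aw_b|y|^2/d-f_a(T_y)f_b(T_y)\prec m^{-\varepsilon}$. The last two pieces contribute to $G_a$ matrices of norm $O_\prec(L/\sqrt m)=O_\prec(m^{-\varepsilon})$.

Let $H_a=\sum_b(C^{1/2})_{ab}H_b'$, with independent GOE matrices $H_b'$. The off-diagonal and traceless lower blocks of $(H_a)$ have the same covariance structure as those of $(G_a)$, without the $o(1)$ terms. By continuity of the square root of matrices of fixed size, we can couple the two families so that $G_a=H_a+o_P(1)$.

*Comparison of spectra.* Fix symmetric matrices $A_a$ of a fixed size, and put
$$\mathbf Y=\sum_aA_a\otimes Y_a,\qquad\mathbf H=\sum_aA_a\otimes H_a.$$
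For $\mathbf Y$ we have $R=O(n^{-\varepsilon/4})$. The description of $(G_a)$ gives $\sigma=O(1)$, and (3) gives $\sigma_*\prec L/\sqrt m$. Apply (2) with $t=2\log n$. For every deterministic symmetric $Z$, the spectra of $Z+\mathbf Y$ and $Z+\mathbf H$ are then at distance $o_P(1)$. The case of one weight and $Z=0$ proves the claim on norms.

*Comparison of quadratic forms.* By orthogonal invariance and the convergence of traces, (5) holds for the matrices $H_a$. To transfer it, we may assume that $u=v$ or $u\perp v$. Let $\epsilon_0,\dots,\epsilon_l$ be the coordinate vectors of $\mathbb R^{l+1}$, and take
$$A_a=\epsilon_{a-1}\epsilon_a^T+\epsilon_a\epsilon_{a-1}^T,\qquad\mathbf e=(\epsilon_0\otimes u\pm\epsilon_l\otimes v)/\sqrt2.$$

The spectral measure of $\mathbf H$ at $\mathbf e$ converges in probability to a deterministic measure $\mu$. Let $\mu_n$ be the spectral measure of $\mathbf Y$ at $\mathbf e$. With probability tending to one, both matrices have norm at most a constant $C_0$. For $\vartheta>2C_0$, the largest eigenvalue of $\mathbf Y+\vartheta\mathbf e\mathbf e^T$ is the unique root $\lambda>C_0$ of
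$$\int\frac{\mu_n(dt)}{\lambda-t}=\frac1\vartheta.$$
The analogous statement holds for $\mathbf H$. By the comparison of spectra, this root converges to the corresponding root for $\mu$.

Pass to a subsequence on which this convergence is almost sure for all rational $\vartheta>2C_0$. The Stieltjes transform of any limit point of $\mu_n$ agrees with that of $\mu$ on a set with accumulation points. Hence $\mu_n\to\mu$ in probability, together with its moments.

The $(0,l)$ block of $\mathbf Y^l$ is $Y_1\cdots Y_l$. Subtracting the $l$-th moments for the two signs in $\mathbf e$ proves (5). Since (5) holds for every sequence of vectors, it holds uniformly over the diagonal entries, in probability. These entries are all bounded on one event of probability tending to one, so we may average them. ∎

The next lemma is a version of the finite-rank argument of Benaych-Georges and Nadakuditi [5] that allows unbounded perturbations. The use of perturbed spectra to obtain information on eigenvectors, as in the preceding proof, also appears in [4].

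**Lemma 5.** *Suppose that $W$ is symmetric, that $\|W\|\to2$ in probability, and that $W$ satisfies (5) for a semicircular variable of variance one. Let $\Lambda=\operatorname{diag}(\ell_1\ge\dots\ge\ell_q)$ be deterministic, possibly depending on $n$. Put $A=\Lambda+W$ and $\psi(t)=t+1/t$.*

*(a) The empirical distribution of the eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ of $A$ tends to the semicircle law on $[-2,2]$. Moreover, $\lambda_{q+1}\to2$ and $\lambda_{m-q}\to-2$ in probability, and for $j\le q$,*
$$\lambda_j=\psi(\max(\ell_j,1))+o_P(1),\qquad\lambda_{m-q+j}=\psi(\min(\ell_j,-1))+o_P(1).$$

*(b) The projection of $e_j$ onto $\mathcal U_k$ has squared length $(1-\ell_j^{-2})_++o_P(1)$.*

*(c) If $\limsup|\ell_j|\le1$, then $\max_u|u^Te_j|\to0$ in probability, where $u$ ranges over all unit eigenvectors.*

*(d) If $q=1$ and $u$ is a unit eigenvector for the eigenvalue of largest modulus, then*
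$$1-(u^Te_1)^2=(1+o_P(1))\min(1,\ell_1^{-2}).$$

**Proof.** By taking subsequences, we may assume that each $\ell_j$ converges in $[-\infty,\infty]$. The semicircle law and the limits of $\lambda_{q+1}$ and $\lambda_{m-q}$ follow from the hypotheses and interlacing.

Let $g(z)$ be the integral of $(z-t)^{-1}$ against the semicircle law, so that $g+1/g=z$. Put
$$F(z)=z-W_{11}-W_{12}(z-W_{22})^{-1}W_{21}.$$
This is the inverse of the upper $q\times q$ block of $(z-W)^{-1}$. By (5), $F(z)-I/g(z)\to0$ locally uniformly off $[-2,2]$. The convergence is uniform on $[2+\delta,\infty)$, because $W_{11}\to0$ and the remaining terms of the difference are $O(1/z)$.

For $\lambda>\|W\|$, a Schur complement shows that the number of eigenvalues of $A$ above $\lambda$ equals the number of positive eigenvalues of $\Lambda-F(\lambda)$. On $(2,\infty)$, the function $1/g$ is the inverse of $\psi$ restricted to $(1,\infty)$, and its derivative is at least one. Together with the semicircle law, this proves the formula for $\lambda_j$. Applying it to $-A$ completes (a).

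For nonreal $z$, the upper block of $(z-A)^{-1}$ is $(F(z)-\Lambda)^{-1}$. Both this matrix and $(I/g(z)-\Lambda)^{-1}$ have norm at most $1/|\operatorname{Im}z|$, so their difference tends to zero. If $\ell_j\to\ell\in\mathbb R$, the spectral measure of $A$ at $e_j$ therefore converges to the measure with transform $g/(1-\ell g)$, namely
$$\frac{\sqrt{4-t^2}}{2\pi(1-\ell t+\ell^2)}\mathbf 1_{\{|t|<2\}}\,dt+(1-\ell^{-2})_+\,\delta_{\psi(\ell)}.\tag{6}$$
If $|\ell_j|\to\infty$, its mass on every bounded set tends to zero.

The eigenvalues not used in $\mathcal U_k$ span an interval whose endpoints tend to $\pm2$. This gives (b). For $|\ell|\le1$ the measure (6) has no atoms, which gives (c).

For a finite limit $\ell$, part (d) follows from (a), (c) and (6). If $|\ell_1|\to\infty$, the eigenvalue is $\lambda=\ell_1+O_P(1)$, and $u$ is proportional to $(1,(\lambda-W_{22})^{-1}W_{21})$. Since $|W_{21}|^2=(W^2)_{11}-W_{11}^2\to1$, the second component has length $(1+o_P(1))/|\ell_1|$. ∎

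### 3.3 Discriminating properties of the sample eigenfunctions

We can now prove the main result.

**Theorem 1.** *Assume C1 and C2, and let $\tau=\sqrt2\,m/\sqrt n$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ be the eigenvalues of $\hat K-(m+2)I$.*

*(a) The empirical distribution of the $\hat\lambda_i/\tau$ tends in probability to the semicircle law on $[-2,2]$. For $j\le q$,*
$$\hat\lambda_j=\begin{cases}\theta_j+\tau^2/\theta_j+o_P(\tau)&\text{if }\theta_j>\tau,\\2\tau+o_P(\tau)&\text{otherwise,}\end{cases}$$
$$\hat\lambda_{m-q+j}=\begin{cases}\theta_j+\tau^2/\theta_j+o_P(\tau)&\text{if }\theta_j<-\tau,\\-2\tau+o_P(\tau)&\text{otherwise.}\end{cases}$$

*(b) For $q\le k=o(m)$ and $j\le q$,*
$$r_j^2(\mathcal U_k)=\Big(1-\frac{2m^2}{n\theta_j^2}\Big)_++o_P(1).$$

*(c) If $\limsup|\theta_j|/\tau\le1$, the largest absolute correlation between $s_j$ and the score of any eigenvector tends to zero in probability.*

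*(d) If $q=1$, let $r$ be the correlation between $s$ and the score for the $\hat\lambda_i$ of largest modulus. Then*
$$1-r^2=(1+o_P(1))\min\Big(1,\frac{2m^2}{n\theta_1^2}\Big).$$

**Proof.**

- For $f(t)=t$ we have $\sigma_f=1$ and $\sqrt{2m}\,M_f=2I+\Theta$. Hence
$$\frac{\hat K-(m+2)I}\tau=\frac\Theta\tau+W_f.$$
By Lemma 4, we may apply Lemma 5 with $\ell_j=\theta_j/\tau$. This proves (a).

- To pass from eigenvectors to scores, we multiply by $S^{-1/2}=I+O_\prec(\eta)$. This changes every angle by $O_\prec(\eta)$, which proves (b) and (c).

- For (d), this change must be negligible relative to $\min(1,1/|\ell_1|)$. By Lemma 1, $|\theta_1|\le E[s^4]+3\prec L$. Thus $\eta|\ell_1|=|\theta_1|/\sqrt{2m}\prec m^{-\varepsilon}$, as required. ∎

### 3.4 Optimality among weighted scatter operators

We next ask whether other weights, or combinations of several weights, can lower the threshold. We work in the following critical range.

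**C3.** $n=O(m^2)$ and $\|\Theta\|=O(\tau)$.

For fixed group proportions, C3 only requires $n=O(m^2)$. Define the normalized scatter matrices $B_f=V_f^0/\eta$.

**Lemma 6.** *Under C1–C3, every admissible weight satisfies*
$$B_f=b_f\,\Theta/\tau+W_f+o_P(1).$$

**Proof.** The derivative bounds imply that $f'\to f_\infty'$ locally uniformly. The matrix $M_f$ is block diagonal. By gaussian integration by parts, its lower block is $c_fI_d$, with
$$c_f=E[f(T)(y_1^2-1)]=\frac{2E[f'(T)y_1^2]}{\sqrt{2m}}=\frac{2b_f+o(1)}{\sqrt{2m}}.$$

For the upper block, expand $f(T)$ around $T_y$. By independence, the constant term vanishes and the linear term is
$$\frac{E[f'(T_y)]}{\sqrt{2m}}\,E[(|s|^2-q)(ss^T-I)]=\frac{b_f+o(1)}{\sqrt{2m}}\,(\Theta+2I).$$
The remainder has norm at most $m^{-1/2}E[w(1+|s|^4)]$, for some $w\prec m^{-\varepsilon}$. By the argument in (4), it is $O_\prec(m^{-1/2-\varepsilon}(1+E|s|^4))$.

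Under C3, $\tau$ is bounded away from zero and $E|s|^4=\operatorname{tr}\Theta+q(q+2)=O(\tau)$. Thus
$$M_f=c_fI+b_f\Theta/\sqrt{2m}+o(\eta).$$
Divide by $\eta$, add $W_f$ and take traceless parts. The normalized traces of $\Theta/\tau$ and $W_f$ tend to zero. ∎

**Theorem 2.** *Assume C1–C3.*

*(a) Let $f_1,f_2$ be admissible, with $E[f_{a,\infty}(\xi)]=0$, and suppose that $f=f_2-f_1$ has $\sigma_f>0$. Let $0<\delta_n\le1$. The eigenvectors of $V_{1+\delta_nf_1}^{-1}V_{1+\delta_nf_2}$ satisfy*
$$r_j^2(\mathcal U_k)=\Big(1-\frac{2m^2}{n\varrho^2\theta_j^2}\Big)_++o_P(1),\qquad\varrho=\operatorname{Corr}(f_\infty(\xi),\xi).$$
*Here $\varrho^2\le1$, with equality exactly when $f_\infty$ is linear.*

*(b) Let $f_1,\dots,f_l$ be admissible, with $1,f_{1,\infty},\dots,f_{l,\infty}$ linearly independent. Let $\Pi$ be a fixed, nonconstant, self-adjoint real polynomial in $l$ noncommuting variables. Let $\mathcal U$ be spanned by $o(m)$ consecutive eigenvectors of $\Pi(B_{f_1},\dots,B_{f_l})$, or by two such sets. Their positions in the spectrum may depend on the data. Then*
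$$\limsup\frac{n\theta_j^2}{2m^2}<1\quad\Longrightarrow\quad r_j^2(\mathcal U)\to0\ \text{ in probability.}$$

**Proof.**

- For (a), write $V_a=V_{1+\delta_nf_a}$. Then $\operatorname{tr}V_a/m\to1$ and $V_a^0=\delta_n\eta B_{f_a}$, where $B_{f_a}=O_P(1)$. Thus $V_1^{-1/2}V_2V_1^{-1/2}$ is a scalar multiple of
$$I+\delta_n\eta\,(B_f+o_P(1)).$$
By Lemma 6, $B_f/\sigma_f=\varrho\,\Theta/\tau+W_f/\sigma_f+o_P(1)$. The hypotheses of Lemma 5 are unaffected by terms that are $o_P(1)$, and multiplication by $V_1^{-1/2}$ changes angles by $o_P(1)$. This proves (a).

- For (b), pass to a subsequence on which $\theta_j/\tau\to\ell$, with $|\ell|<1$. Let $\mu_n$ be the empirical spectral distribution of $\Pi(B_{f_1},\dots,B_{f_l})$, and let $\nu_n$ be its spectral measure at $e_j$. Terms of bounded rank do not affect the limit of $\mu_n$. By Lemmas 4 and 6, $\mu_n$ therefore tends to the spectral measure $\mu$ of $\Pi(\mathsf w_{f_1},\dots,\mathsf w_{f_l})$ at $\Omega$.

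- To find the limit of $\nu_n$, expand $e_j^TB_{f_{a_1}}\cdots B_{f_{a_h}}e_j$ using Lemma 6 and $\Theta=\sum_i\theta_ie_ie_i^T$. By (5), every term containing an index $i\ne j$ tends to zero. Hence $\nu_n$ tends to the spectral measure $\nu$ at $\Omega$ of $\Pi(\mathsf w'_{f_1},\dots,\mathsf w'_{f_l})$, where
$$\mathsf w_f'=\mathsf w_f+\ell\,b_fP_\Omega$$
and $P_\Omega$ is the projection onto $\Omega$.

- We now compare $\nu$ with $\mu$. Let $\iota\in\mathcal H$ be the unit vector $\iota(t)=t$, and let $\mathsf r$ be the adjoint of right tensor multiplication by $\iota$. Evaluation on elementary tensors gives
$$\mathsf r\,\mathsf w_f-\mathsf w_f\,\mathsf r=b_fP_\Omega.$$
The operator $\mathsf J=(1-\ell\mathsf r)^{-1}$ is bounded and fixes $\Omega$. Multiplying the identity $\mathsf w_f\mathsf J^{-1}-\mathsf J^{-1}\mathsf w_f=\ell b_fP_\Omega$ by $\mathsf J$ on both sides, we obtain
$$\mathsf J\,\mathsf w_f=\mathsf w_f'\,\mathsf J\qquad\text{for every }f.$$
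Thus one operator removes the perturbation from all the weights at once. Moreover, $\mathsf J^*\Omega=\sum_{h\ge0}\ell^h\iota^{\otimes h}$ has squared norm $(1-\ell^2)^{-1}$. For every polynomial $\varphi$,
$$\Big|\int\varphi\,d\nu\Big|=\big|\langle\mathsf J^*\Omega,\ \varphi(\Pi(\mathsf w_{f_1},\dots,\mathsf w_{f_l}))\Omega\rangle\big|\le\frac{\|\varphi\|_{L^2(\mu)}}{\sqrt{1-\ell^2}}.$$
Both measures have compact support. It follows that
$$\nu(A)^2\le\frac{\mu(A)}{1-\ell^2}\qquad\text{for all Borel sets }A.\tag{7}$$

- A nonconstant self-adjoint polynomial in free semicircular variables has no atoms (Shlyakhtenko and Skoufranis [23]). By linear independence, the $\mathsf w_{f_a}$ are an invertible linear transformation of such variables. So $\mu$ has no atoms, and by (7) neither has $\nu$. The distribution functions of $\mu_n$ and $\nu_n$ therefore converge uniformly.

- Let $A_n$ be the interval spanned by $o(m)$ consecutive eigenvalues. Uniform convergence gives $\mu(A_n)\to0$. Then $\nu(A_n)\to0$ by (7), and hence $\nu_n(A_n)\to0$. As $\nu_n(A_n)$ bounds the squared projection of $e_j$ onto the corresponding eigenvectors, (b) follows. ∎

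### 3.5 Robust M-estimators

For fixed $\gamma\ge0$, let $V$ solve
$$V=\frac1n\sum_i\frac{m+\gamma}{\gamma+z_i^TV^{-1}z_i}\,z_iz_i^T.\tag{8}$$
This is Tyler's estimator for $\gamma=0$ and the Cauchy M-estimator for $\gamma=1$, both centered at the sample mean. Almost surely, any $m$ of the $z_i$ are linearly independent. The positive definite solution is then unique, up to scale when $\gamma=0$ [14, 24]. Its eigenvectors define invariant coordinate selection with this estimator and the covariance matrix.

**Theorem 3.** *Assume C2, $n\asymp m^2$ and $\|\Theta\|=O(1)$. Then*
$$\frac{mV}{\operatorname{tr}V}=I-\frac{\hat K^0}{m}+o_P(1/m).$$
*In particular, parts (b) and (c) of Theorem 1 hold for the eigenvectors of $V$.*

**Proof.**

- Since $E|s|^4=O(1)$, we have $E\langle Q,B\rangle^2\le C\|B\|_F^2$. Regard the $Q_i$ as vectors, with $\|Q_i\|_F^2\prec m^2$. The proof of Lemma 1 then gives
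$$\frac1n\sum_iQ_i\otimes Q_i\prec1+m/\sqrt n+m^2/n\prec1.$$
For traceless symmetric $B$, the numbers $z_i^TBz_i$ have mean zero. They differ by a constant from $\langle Q_i,\Gamma^TB\Gamma\rangle$, with $\Gamma$ as in Lemma 3. Hence $\frac1n\sum_i(z_i^TBz_i)^2\le C_n\|B\|_F^2$ for all such $B$, with $C_n\prec1$. By the Cauchy–Schwarz inequality,
$$\Big\|\Big(\frac1{nm}\sum_i(z_i^TBz_i)z_iz_i^T\Big)^0\Big\|_F\le\frac{C_n\|B\|_F}m\le\frac{C_n\|B\|}{\sqrt m}.\tag{9}$$

- By Lemma 4, $\|\hat K^0\|\le C_1$ with probability tending to one, for a constant $C_1$. Let $\mathcal B$ be the set of traceless symmetric matrices with norm at most $2C_1/m$. For $B\in\mathcal B$, put $\rho_i=z_i^T(I-B)z_i$ and
$$\Psi(B)=\frac1n\sum_i\frac{m+\gamma}{c\gamma+\rho_i}\,z_iz_i^T,$$
where $c=c(B)$ is chosen so that $\operatorname{tr}((I-B)\Psi(B))=m$. For $\gamma=0$ this holds automatically, and we take $c=1$. For $\gamma>0$, monotonicity gives a unique $c$, continuous in $B$ and lying between $\min\rho_i/m$ and $\max\rho_i/m$. Thus $c-1\prec m^{-1/2}$.

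- Uniformly on $\mathcal B$ we obtain
$$\frac{m+\gamma}{c\gamma+\rho_i}=\frac{m+\gamma}{\gamma+|z_i|^2}+\frac{z_i^TBz_i}m+O_\prec(m^{-3/2}).$$
The first term on the right is $1-\sqrt{2/m}\,(t_i+h(t_i))$, with $h$ admissible and $h_\infty=0$. Lemmas 4 and 6 give $B_h=o_P(1)$. Together with (9), this shows that, uniformly on $\mathcal B$,
$$\Psi(B)^0=-\hat K^0/m+o_P(1/m),\qquad\operatorname{tr}\Psi(B)/m=1+o_P(1).$$

- Consequently the continuous map $B\mapsto I-m\Psi(B)^{-1}/\operatorname{tr}\Psi(B)^{-1}$ equals $-\hat K^0/m+o_P(1/m)$. With probability tending to one it maps $\mathcal B$ into itself, and Brouwer's theorem gives a fixed point. At that point $\Psi(B)$ is proportional to $(I-B)^{-1}$, and the trace condition makes them equal. Then $c\Psi(B)$ solves (8), and uniqueness gives the expansion. The last claim follows from Lemma 5. ∎

## 4 Results for two groups

We now return to the model of [20], with proportions $\alpha$ and $1-\alpha$. Let $\beta=\alpha(1-\alpha)$, and let $\Delta>0$ be the within-group Mahalanobis distance between the two coefficient means. For the first $m$ eigenfunctions of the covariance, in the notation of [20], $\Delta^2$ is the sum of the first $m$ terms $\nu_k^2/\lambda_k$.

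The proportion of the variance of $s$ that lies between the groups, and its excess kurtosis, are
$$\rho^2=\frac{\beta\Delta^2}{1+\beta\Delta^2},\qquad\theta=\rho^4\Big(\frac1\beta-6\Big).$$
We use the score of Theorem 1(d). Its proportion of between-group variance is $\rho^2r^2$. Its standardized distance $\hat\Delta$ between the groups therefore satisfies
$$\hat\Delta^{-2}=\frac{\Delta^{-2}+\beta(1-r^2)}{r^2}.\tag{10}$$

### 4.1 Masked groups

At the population level, the kurtosis fails only when $\beta=1/6$. In a sample this point becomes an interval.

**Corollary 1.** *Assume C1.*

*(a) If $|1/\beta-6|\le\tau$, then, whatever the separation, the scores of all eigenfunctions are asymptotically uncorrelated with $s$. When $n\le m^2/2$, this covers all proportions with $\beta\ge1/(6+\tau)$.*

*(b) Let $n=o(m^2)$ and $\alpha=a\sqrt{n/2}\,/m$, with $a>0$ fixed. If $\alpha\Delta^2\to\infty$, then $r^2\to(1-a^2)_+$ in probability.*

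**Proof.** In both cases $1/\beta=O(1+\tau)=O(m^{1/2-\varepsilon/2})$, so C2 holds with $\varepsilon/3$ in place of $\varepsilon$. In (a) we have $|\theta|\le\tau$, and Theorem 1(c) applies. The second statement of (a) uses $\tau\ge2$ and $1/\beta\ge4$. In (b) we have $\theta/\tau\to1/a$, and Theorem 1(d) applies. ∎

Thus, for $n=o(m^2)$, a group of outliers is masked once its proportion exceeds $\sqrt{n/2}\,/m$ by a fixed factor, however distant it is.

For well-separated groups of equal size, the critical sample size is $m^2/2$. It equals $24.5$ for $m=7$ and $112.5$ for $m=15$, the two basis sizes used in [20] with $30\le n\le180$. Our results are asymptotic, but these values are consistent with the deterioration reported there.

### 4.2 The choice of the basis

**Corollary 2.** *Assume C1, and let $\alpha\in(0,1)$ be fixed with $\beta\ne1/6$. Then $\hat\Delta\to\infty$ in probability if and only if $\Delta\to\infty$ and $m=o(\sqrt n)$. In that case*
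$$\hat\Delta^{-2}=(1+o_P(1))\Big(\Delta^{-2}+\frac{2\beta^3}{(1-6\beta)^2}\,\frac{m^2}n\Big).$$

**Proof.** By (10), $\hat\Delta\to\infty$ if and only if $\Delta\to\infty$ and $r^2\to1$. When $\Delta\to\infty$, we have $\theta\to1/\beta-6\ne0$. Both claims now follow from Theorem 1(d). ∎

For example, let $\alpha=1/2$ and $\Delta^2\sim Am^a$, with $A,a>0$. The best cut of the score has error probability $\Pr(\xi>\hat\Delta/2)$, where $\hat\Delta$ is held fixed. For $m=o(\sqrt n)$ satisfying C1, minus the logarithm of this error is asymptotic to $(8\Delta^{-2}+m^2/n)^{-1}$. It is largest for
$$m\sim(4an/A)^{1/(a+2)}.$$

Different bases can also be compared without labels. Put $\hat\lambda=\|\hat K-(m+2)I\|$ and
$$\hat\theta=\tfrac12\Big(\hat\lambda+\sqrt{(\hat\lambda^2-4\tau^2)_+}\Big),\qquad\hat J=\hat\theta^{1/2}\big(1-\tau^2/\hat\theta^2\big)_+.$$

**Corollary 3.** *Let $\alpha\in(0,1)$ be fixed with $\beta\ne1/6$. Consider a fixed number of candidate bases, each satisfying C1 and $m=O(\sqrt n)$. The basis maximizing $\hat J$ attains the largest value of $\rho^2r^2$ among the candidates, up to $o_P(1)$.*

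**Proof.** Theorem 1(a) gives $\hat\theta=\max(|\theta|,\tau)+o_P(\tau)$. As $\theta$ and $\tau$ are bounded, Theorem 1(d) gives
$$\hat J=|1/\beta-6|^{1/2}\rho^2r^2+o_P(1).$$
The constant factor is positive and is the same for every basis. ∎

## 5 Conclusions

For mixtures of gaussian processes with a common covariance, under C1 and C2, the sample kurtosis operator begins to recover a discriminant variable at $n=2m^2/\theta^2$, and its accuracy beyond that point is explicit. In the critical range C3, no nondegenerate pair or fixed polynomial of smoothly weighted scatter matrices lowers this threshold. For $n\asymp m^2$, the Tyler and Cauchy estimators attain the same one. For two groups, the formula determines when outliers are masked and how the basis should be chosen.

The optimality statement concerns this class of spectral methods. It does not apply to all procedures: for well-separated balanced groups, exhaustive search needs only a nearly linear sample size [10]. Our proofs do not cover estimators based on pairs of observations, the minimum covariance determinant, bases estimated from the same sample, or nongaussian processes within the groups.
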